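# A Complete Set of Inequalities for Pairwise Mutual Information in 2-Connected Networks with Unrestricted Alphabets

Claude

*Autonomous unpublished manuscript*

# Abstract

**Background**

ARACNE reconstructs a network from the mutual informations (MIs) of gene pairs, using the data processing inequality. It is exact on trees. How far any such method can be extended to networks with loops depends on which MI matrices a given topology can produce.

**Results**

We determine these matrices, up to boundary points, for every 2-connected topology. We assume pairwise interactions and allow each gene any finite number of states. Whenever two gene pairs $\{a,c\}$ and $\{b,d\}$ separate each other, $I_{ac}+I_{bd}\le I_{ab}+I_{cd}$. Our main theorem is the converse: every positive matrix that satisfies these inequalities strictly is exactly the MI matrix of a network with exactly the prescribed topology. Given exact MIs, a pruning rule based on the inequality reconstructs every network that consists of one loop of at least four genes, at any interaction strength. Single loops and complete graphs are the only 2-connected shapes for which the MI matrix and the shape together always determine the edges.

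**Conclusions**

In this model class, one four-gene inequality accounts for all the constraints that a 2-connected topology places on pairwise MIs. A stronger guarantee requires other statistics or assumptions on the interactions.

# Background

Many methods for inferring gene networks first reduce the data to one number for each pair of genes. In ARACNE, due to Margolin *et al.* [1], this number is the mutual information $I_{ij}$. If a gene $j$ separates $i$ from $k$, the data processing inequality (DPI) gives $I_{ik}\le\min(I_{ij},I_{jk})$, so the algorithm discards the weakest pair of each triplet. Like the Chow–Liu algorithm [2], this recovers trees. For other topologies, the guarantee in [1] assumes that the MIs are already suitably ordered, and its authors identify loops as a main limitation.

The DPI needs a separating gene. It therefore says nothing about a *2-connected* graph, one with at least three vertices that stays connected when any one vertex is deleted. Every connected graph is assembled from single edges and maximal 2-connected subgraphs, called blocks. We ask which constraints, linear or not, replace the DPI inside a block.

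Constraints beyond the DPI are known for Markov chains. The information diagram of a chain is nonnegative [3], and Capela *et al.* [4] found the inequality $I_{13}+I_{24}\le I_{14}+I_{23}$ for chains by eliminating variables from the Shannon inequalities. For general graphs, the Markov property has been characterized through joint entropies [5], and particular reconstruction algorithms are known to fail at strong coupling [6]. These results do not describe the attainable MI matrices. Nor is it evident that a finite description exists. The closure of the set of joint entropy vectors is not polyhedral for four variables [7], and membership in it is undecidable in general [8].

Here we give a finite and complete description for every 2-connected graph. We then use it to decide which of these topologies can be reconstructed from pairwise MIs.

**Theoretical Background**

Let $G$ be a simple graph on $N$ genes. A *network on $G$* is a distribution

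$$P(\{g_i\})\propto\exp\Big[-\sum_i\phi_i(g_i)-\sum_{ij\in G}\phi_{ij}(g_i,g_j)\Big],\tag{1}$$

where each $g_i$ has finitely many states and the potentials are finite. This is the pairwise model of [1]. Its *interaction graph* consists of the edges for which $\phi_{ij}$ is not a function of $g_i$ plus a function of $g_j$. Separation in $G$ implies conditional independence under (1) [9].

The *MI matrix* $I=(I_{ij})$ is indexed by unordered pairs of distinct genes, so it has no diagonal. All matrices of this kind are treated as vectors in $\mathbb R^{\binom N2}$. We write $\mathcal M(G)$ for the set of MI matrices of networks on $G$, and $\overline{\mathcal M}(G)$ for its closure. Logarithms are natural, and MIs are taken to be known exactly.

# Algorithm

**A Four-Gene Inequality**

Two disjoint pairs $\{a,c\}$ and $\{b,d\}$ *cross* in $G$ if every path from $a$ to $c$ meets $\{b,d\}$ and every path from $b$ to $d$ meets $\{a,c\}$. When $G$ is a single loop, this says that the pairs alternate around it.

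For any four variables, consider

$$I_{ab}+I_{cd}-I(a;b\mid c,d)-I(c;d\mid a,b).$$

On expanding in entropies, the pair entropies cancel. What remains is the sum of the four single entropies, minus the sum of the four triple entropies, plus twice the joint entropy. The expression is therefore symmetric in $a,b,c,d$. If $\{a,c\}$ and $\{b,d\}$ cross, then $I(a;c\mid b,d)=I(b;d\mid a,c)=0$, and exchanging $b$ with $c$ gives

$$I_{ab}+I_{cd}-I_{ac}-I_{bd}=I(a;b\mid c,d)+I(c;d\mid a,b).\tag{2}$$

The same holds with $b$ and $d$ exchanged. Every crossing thus yields the *loop inequalities*

$$I_{ac}+I_{bd}\le\min\,[\,I_{ab}+I_{cd},\ I_{ad}+I_{bc}\,].\tag{3}$$

**Quadruplet Pruning**

Start with all pairs as candidate edges. For each set of four genes, compute the MI sums of its three pairings. If one sum is strictly smaller than both others, discard the two pairs in that pairing. All sums use the original matrix, so the order of the tests is irrelevant.

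**Theorem 1.** If the interaction graph is a single loop through all $N\ge4$ genes, quadruplet pruning of the exact MI matrix returns precisely that loop.

All proofs are in Appendix A.

**Algorithmic Complexity**

Quadruplet pruning takes $O(N^4)$ operations. Within the same bound one can list the crossings of a given graph, by deleting each pair of genes in turn, and check a matrix against (3).

# Results

**The MI Matrices of a 2-Connected Network**

Let $\mathcal K(G)$ be the cone of nonnegative matrices that satisfy (3) at every crossing of $G$. Call a matrix *strictly feasible* for $G$ if its entries are positive and all these inequalities are strict. Our main result is that nothing needs to be added to (3).

**Theorem 2.** Let $G$ be 2-connected. Then

$$\overline{\mathcal M}(G)=\mathcal K(G).$$

Strictly feasible matrices exist, and each of them is exactly the MI matrix of a network whose interaction graph is $G$.

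Three examples show what this allows.

*A single loop.* The *hub matrix* $H^i$ equals one on pairs containing gene $i$ and zero elsewhere. It satisfies (3) with equality. Adding a small multiple of a strictly feasible matrix therefore gives the MI matrix of a loop. On this input DPI pruning returns the star centered at $i$, with $N-3$ false edges, whereas quadruplet pruning returns the loop.

*Loops that share an edge.* Let $G$ consist of the squares $uvab$ and $uva'b'$. There are two crossings, so the fifteen MIs obey just four inequalities besides nonnegativity. For instance, networks on $G$ approach the matrix that equals one on $uv,ua,va,ua',va'$ and zero elsewhere. The one nat shared by $u$ and $v$ serves both squares, yet $a$ and $a'$ are almost independent. Proving that loops never compete for a shared edge is a central step in Theorem 2.

*No crossings.* If $G$ has no crossing, as when it is 3-connected, the list of inequalities is empty and every positive matrix occurs.

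The theorem also identifies, in any connected graph, the pairs whose MI is controlled by the other MIs.

**Corollary.** Let $a,c$ be two genes of a connected graph $G$. Exactly one of the following holds.

(i) A single gene separates $a$ from $c$, or $\{a,c\}$ crosses another pair. In every network on $G$, $I_{ac}$ is then at most twice the largest other MI.

(ii) For all $L,\varepsilon>0$, some network with interaction graph $G$ has $I_{ac}>L$ and all other MIs below $\varepsilon$.

**Recoverable Topologies**

Theorem 1 cannot be extended to even one additional 2-connected graph, however many crossings that graph has.

**Theorem 3.** Let $G$ be 2-connected.

(a) There is a loop $C$ through all the genes such that every matrix strictly feasible for $C$ is the MI matrix both of a network with interaction graph $C$ and of one with interaction graph $G$.

(b) Among networks whose interaction graph is isomorphic to $G$, the MI matrix always determines the interaction graph if and only if $G$ is a single loop or a complete graph.

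By (a), a method that reads only the MI matrix and is exact on all loops mistakes every other 2-connected graph for a loop, on a nonempty open set of inputs.

# Discussion

The two directions of Theorem 2 have different scopes. Inequality (3) uses only conditional independence, so it also holds when higher-order potentials are placed on cliques of $G$. The converse needs only pairwise potentials. Higher-order interactions therefore add nothing to $\overline{\mathcal M}(G)$ when $G$ is 2-connected.

The constructions can also be made continuous. Replace each state of a gene by a uniform point in a subinterval of $[0,1]$ whose length is the probability of that state. This preserves the MIs and the interaction graph, and it produces the uniform marginals used in [1].

The results have several limits. Our networks use many states and strong couplings, and we do not claim that they resemble biochemical ones. For binary or scalar Gaussian networks, (3) remains valid but need not be complete. We do not determine which boundary points of $\mathcal K(G)$ are attained, nor the whole MI matrix of a graph with a separating gene. We also do not address estimation error.

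# Conclusions

For pairwise networks with arbitrarily many states per gene, the loop inequalities describe the closure of the set of MI matrices of every 2-connected graph. They give single loops an exactness theorem like the one ARACNE has for trees. No rule based on the MI matrix alone can keep that guarantee and extend it to another 2-connected topology.

# Appendices

## Appendix A – Proofs of Theorems

*Proof of Theorem 1.* Among four genes of a loop, the alternating pairing has a smallest sum by (3). Only that pairing can be strictly smallest, and it contains no edge of the loop. Hence no true edge is discarded.

Let $a,c$ be nonadjacent, and let $b,d$ be the neighbors of $a$. Summing out all other genes leaves

$$P(g_a,g_b,g_c,g_d)=e^{-\phi_a-\phi_{ab}-\phi_{ad}}F(g_b,g_c,g_d),\qquad F>0.$$

For fixed $g_c,g_d$, this does not factor in $g_a$ and $g_b$, because $ab$ is in the interaction graph. So $I(a;b\mid c,d)>0$, and likewise $I(a;d\mid b,c)>0$. By (2), both inequalities in (3) are strict, and $ac$ is discarded. ∎

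Theorem 2 needs six lemmas. The first two reduce it to linear algebra. The others provide an induction over 2-connected graphs. For a set $A$ of genes, $J^A$ denotes the matrix equal to one on pairs inside $A$ and zero elsewhere.

**Lemma 1.** If $G$ is connected, $\overline{\mathcal M}(G)$ is a convex cone. It contains $J^A$ whenever $A$ induces a connected subgraph. Each of its interior points is the MI matrix of a network with interaction graph $G$.

*Proof.* A finite distribution that is a product of nonnegative gene and edge factors has its MI matrix in $\overline{\mathcal M}(G)$. To see this, add $\varepsilon$ to every factor and let $\varepsilon\to0$. Forcing the genes of $A$ to equal one variable of unit entropy, with the other genes constant, gives $J^A$.

The *product* of two networks gives each gene a pair of states, one from each of two independent draws. Its MI matrix is the sum of the two matrices.

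To *dilute* a network by $t\in(0,1)$, give each gene a new state $*$. With probability $1-t$ all genes equal $*$, and otherwise they follow the network. Since $G$ is connected, this distribution factors: edge factors forbid exactly one endpoint from being $*$, and one gene factor sets $t$. Each gene reveals which case occurred, so the MIs become $tI_{ij}+h(t)$, where $h$ is the binary entropy. Diluting the product of $n$ copies by $c/n$ gives

$$cI_{ij}+h(c/n)\longrightarrow cI_{ij}\qquad(n\to\infty).\tag{4}$$

Thus $\overline{\mathcal M}(G)$ is a convex cone.

Let $I$ be an interior point. Let $I^0$ be the MI matrix of a binary network with nonzero couplings on all edges, so weak that $I'=I-I^0$ is still interior. Put $m=\binom N2$. Choose a small simplex around $I'$ in an affine hyperplane that misses the origin, and perturb its vertices into $\mathcal M(G)$. This gives a basis $I^1,\dots,I^m\in\mathcal M(G)$ with $I'=\sum c_\nu I^\nu$ and all $c_\nu>0$.

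Write $Tt=\sum t_\nu I^\nu$, and let $U$ be a closed ball around $c$ in the positive orthant. For $t\in U$, apply the construction (4) to each $I^\nu$ with coefficient $t_\nu$. Take the product over $\nu$ and add $\varepsilon$ to every factor. The resulting MI matrix $F(t)$ is continuous in $t$. For large $n$, and then small $\varepsilon$, it is uniformly close to $Tt$. Hence

$$t\mapsto c-T^{-1}(F(t)-Tt)$$

maps $U$ into itself. By Brouwer's theorem it has a fixed point, at which $F(t)=I'$.

The product of this network with the binary one has MI matrix $I$. Every edge interacts, as one sees by varying only the binary components. ∎

**Linear models.** A *linear model* on $G$ gives each gene $i$ a finite, possibly empty, list $x_i$ of real coordinates. It also specifies a positive semidefinite quadratic form $Q(x)$, in which coordinates of distinct genes are multiplied together only if those genes are adjacent.

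Let $W$ be the dual space of $\ker Q$. Let $W_i\subseteq W$ be spanned by the coordinates of gene $i$, restricted to $\ker Q$. The *matrix of the model* is

$$D_{ij}=\dim(W_i\cap W_j).$$

**Lemma 2.** If $G$ is connected, the matrix of any linear model on $G$ lies in $\overline{\mathcal M}(G)$.

*Proof.* For $\lambda\ge1$, take the Gaussian density proportional to $\exp[-(|x|^2+\lambda Q(x))/2]$, with covariance $\Sigma$. Let $\Pi$ be the orthogonal projection onto $\ker Q$. Diagonalizing $Q$ shows that, in the semidefinite order, $\Sigma$ lies between two positive multiples of $\Pi+\lambda^{-1}\mathrm{Id}$. The multiples do not depend on $\lambda$.

Suppose a set $A$ of genes carries $n_A$ coordinates. The corresponding principal submatrix of $\Pi$ has rank $\rho_A=\dim\sum_{i\in A}W_i$. Therefore $\log\det\Sigma_{AA}=-(n_A-\rho_A)\log\lambda+O(1)$, and

$$I_{ij}=\tfrac12(\rho_i+\rho_j-\rho_{ij})\log\lambda+O(1)=\tfrac12D_{ij}\log\lambda+O(1).$$

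Since $\overline{\mathcal M}(G)$ is a closed cone, it suffices to show that it contains this Gaussian MI matrix for each fixed $\lambda$.

Condition the Gaussian on a growing cube. The marginal densities converge pointwise and are eventually at most twice the Gaussian marginals. Their entropies converge by dominated convergence, using $|s\log s|\le\sqrt s+s^2$.

Now fix a cube, divide it into equal cells, and evaluate the potentials at the cell centers. This gives a network on $G$, whose MIs equal those of the associated piecewise constant density. As the cells shrink, that density converges uniformly to the conditioned Gaussian, so the MIs converge. ∎

Call a 0/1 matrix *admissible* for $G$ if it is the matrix of a linear model on $G$ with

$$W_i\cap W_j\cap W_k=0\quad\text{for all distinct }i,j,k.\tag{5}$$

Condition (5) will allow two models to share an edge without creating other dependencies.

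Our models are built from *bridges*. For positions $0=\theta_0<\dots<\theta_r=1$, put

$$B(y)=\sum_{t=1}^r\frac{(y_t-y_{t-1})^2}{\theta_t-\theta_{t-1}}-(y_r-y_0)^2.$$

By Cauchy–Schwarz, $B\ge0$, with equality exactly when $y_t=(1-\theta_t)y_0+\theta_ty_r$ for all $t$. Apart from squares and products of consecutive variables, its only term is $2y_0y_r$. To place a bridge on a path, we give each interior gene a new coordinate $y_t$, and take $y_0,y_r$ to be linear functions of the coordinates of the two end genes.

**Lemma 3.** If $C$ is a loop on $N\ge4$ genes, every $I\in\mathcal K(C)$ is a nonnegative combination of admissible matrices.

*Proof.* Number the genes cyclically. We first decompose $I$ into hub matrices and matrices $J^A$, where $A$ is an arc of $2$ to $N-1$ consecutive genes.

For an arc $A=[p,q]$ with $2\le|A|\le N-2$, define

$$\Delta(A)=I_{p,q}+I_{p-1,q+1}-I_{p-1,q}-I_{p,q+1}.$$

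Then $\Delta(A)=\Delta(A^c)$, and $\Delta(A)\ge0$ by (3). For $a,b,c,d$ in cyclic order, telescoping gives

$$I_{ab}+I_{cd}-I_{ac}-I_{bd}=\sum_{p\in(d,a]}\ \sum_{q\in[b,c)}\Delta([p,q]).\tag{6}$$

So $\mathcal K(C)$ is defined by $I\ge0$ and $\Delta\ge0$. For the matrix $J^A$,

$$\Delta([p,q])=\big(1_A(p)-1_A(p-1)\big)\big(1_A(q)-1_A(q+1)\big),$$

which is one for the arcs $A$ and $A^c$ and zero for all others.

Suppose $\Delta(A)>0$ for $I$. If $I$ vanished both on a pair inside $A$ and on a pair inside $A^c$, then (6) for those four genes would have a nonpositive left side and a positive right side. After exchanging $A$ and $A^c$ if necessary, $I$ is thus positive on all pairs inside $A$. Subtract the largest multiple of $J^A$ that leaves the matrix in $\mathcal K(C)$. A positive entry or $\Delta(A)$ becomes zero, and no entry or value of $\Delta$ increases. After finitely many steps, $\Delta\equiv0$.

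By (6), the three pairings of any quadruplet now have equal sums. Hence $w_i=(I_{ij}+I_{ik}-I_{jk})/2$ does not depend on $j,k$, and $I_{ij}=w_i+w_j$. If all $w_i\ge0$, the remaining matrix is $\sum w_iH^i$. If some $w_i<0$, it is

$$\sum_{j\ne i}(w_i+w_j)H^j-2w_i\,J^{\{i\}^c},$$

and again all coefficients are nonnegative.

*Hubs are admissible.* Give gene $N$ the coordinates $y_0,y_N$, and give each other gene $t$ the coordinate $y_t$. Let $Q=B(y_0,\dots,y_N)$. Then $W_N=W$ is a plane, and the other $W_t$ are distinct lines in it. The matrix is $H^N$, and (5) holds.

*Arcs are admissible.* Let $A=[1,r]$. Give every gene $t$ a coordinate $y_t$, and give each $t\le r$ a second coordinate $z_t$. With equally spaced positions, put

$$Q=B(y_1,\dots,y_N)+\sum_{t<r}(z_{t+1}-z_t-y_t)^2.$$

The term $2y_1y_N$ lies on the closing edge of the loop. The kernel is identified with the three-dimensional space of polynomials $f$ of degree at most two, through $z_t=f(t)$ and $y_t=f(t+1)-f(t)$.

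Let $f_t(x)=(x-t)(x-t-1)$. For $t\le r$, $W_t$ is the plane of functionals that vanish on $f_t$. The coefficient vector of $f_t$ is an invertible linear image of $(1,t,t^2)$, so any three of the $f_t$ are independent. Thus two of these planes meet in a line, and three meet in zero.

For $u>r$, $W_u$ is the line spanned by $y_u$. Every functional in $W_t$ vanishes on $f_t$, for every gene $t$, while $y_u(f_t)=2(u-t)$. So $W_u$ meets every other $W_t$ in zero. The matrix is $J^A$, and (5) holds. ∎

**Lemma 4.** Let $u,v$ be nonadjacent genes joined in $G$ by three internally disjoint paths. Every matrix admissible for $G+uv$ is admissible for $G$.

*Proof.* Take a model on $G+uv$. Write the part of $Q$ that is bilinear in $x_u,x_v$ as a sum of terms $-4\sigma(x_u)\tau(x_v)$, with $\sigma,\tau$ linear. We cancel these terms one at a time.

Give $u$ a new coordinate $\alpha$ and $v$ a new coordinate $\beta$. Add to $Q$ bridges on the three paths, with end values

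$$(\alpha+\sigma,\ \beta+\tau),\qquad(\alpha-\sigma,\ \beta-\tau),\qquad(\alpha,\ -2\beta),$$

and with all interior positions distinct. Their total contribution to the pair $uv$ is

$$2\big[(\alpha+\sigma)(\beta+\tau)+(\alpha-\sigma)(\beta-\tau)-2\alpha\beta\big]=4\sigma\tau,$$

which cancels the chosen term.

All summands are positive semidefinite. The new kernel therefore consists of a point of the old kernel, arbitrary $\alpha,\beta$, and the interpolated path coordinates. Its dual is $W\oplus\langle\alpha,\beta\rangle$. Each $W_i$ gains at most one generator. Modulo $W$, these generators are

$$\alpha,\qquad\beta,\qquad(1-\theta)\alpha+\theta\beta,\qquad(1-\theta)\alpha-2\theta\beta,$$

with distinct $\theta\in(0,1)$. Any two of them are linearly independent. A vector common to two enlarged spaces therefore has coefficient zero on their new generators. All intersections $W_i\cap W_j$ are unchanged as subspaces, so the matrix and (5) are preserved. ∎

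**Lemma 5.** Let $G=G_1\cup G_2$, where $G_1,G_2$ are 2-connected and share exactly the genes $u,v$ and the edge $uv$. Let $I\ge0$. Suppose that the restriction of $I$ to each $G_\nu$ is a nonnegative combination of matrices admissible for $G_\nu$. Then $I$ is a nonnegative combination of matrices admissible for $G$.

*Proof.* Let $A_\nu$ be the set of genes of $G_\nu$ other than $u,v$.

*Pairs on opposite sides.* Let $i\in A_1$ and $k\in A_2$. By 2-connectivity, $G_1$ has a $u$–$v$ path through $i$, and $G_2$ has one through $k$. Give $u,v$ single coordinates $\alpha,\beta$, and place a bridge with these end values on each path. The terms $2\alpha\beta$ lie on the edge $uv$. Put $i$ and $k$ at position $1/2$, and give all other interior genes distinct positions different from $1/2$. The only two lines that coincide are $W_i$ and $W_k$. Hence $J^{\{i,k\}}$ is admissible, and we may assume that $I$ vanishes between $A_1$ and $A_2$.

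*Gluing.* Let $D^\nu$ be admissible for $G_\nu$, with form $Q_\nu$ and spaces $W^\nu_i\subseteq W^\nu$. Suppose $D^1_{uv}=D^2_{uv}=1$. Let $s_\nu$ span $W^\nu_u\cap W^\nu_v$, and express it as a linear function of the coordinates of $u$. Give $u$ and $v$ their coordinates from both models, and put

$$Q=Q_1+Q_2+(s_1-s_2)^2.$$

The last term involves only gene $u$. The dual of the kernel is $(W^1\oplus W^2)/\langle s_1-s_2\rangle$. Both $W^1$ and $W^2$ embed in it, and they meet in the line spanned by $s=s_1=s_2$. We have $W_u=W^1_u+W^2_u$ and $W_v=W^1_v+W^2_v$, while the other spaces are unchanged.

Modulo $s$ the sum $W^1+W^2$ is direct, so $W_u\cap W_v=\langle s\rangle$. Also $W_u\cap W^\nu=W^\nu_u$, and similarly for $v$. Hence every intersection among genes of $G_\nu$ that involves a gene of $A_\nu$ is unchanged. Finally, for $i\in A_1$ and $k\in A_2$,

$$W_i\cap W_k\subseteq W^1_i\cap\langle s\rangle=0$$

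by (5). The new model therefore satisfies (5). Its matrix equals $D^\nu$ on $G_\nu$ and vanishes between $A_1$ and $A_2$.

*Combining the decompositions.* Extend by zero each term of the two decompositions whose $uv$ entry is zero. If $I_{uv}=0$, this finishes the proof. Otherwise the remaining terms have coefficients $p_j$ on $G_1$ and $q_l$ on $G_2$, with $\sum p_j=\sum q_l=I_{uv}$. Glue term $j$ to term $l$, and give the result the coefficient $p_jq_l/I_{uv}$. The total is $I$. ∎

**Lemma 6.** Let $G$ be 2-connected and neither a loop nor complete. Then either two nonadjacent genes are joined by three internally disjoint paths, or deleting some two adjacent genes disconnects $G$.

*Proof.* Suppose neither holds. Since $G$ is not a loop, it contains a loop with an additional path between two of its genes $u,v$. These genes are joined by three internally disjoint paths, so they are adjacent. At least two of the paths have interior genes. Take a shortest path in $G-\{u,v\}$ between these two interiors. Together with the two paths and the edge $uv$, it forms a subdivision of $K_4$. Its four branch genes are pairwise joined by three internally disjoint paths, so they form a clique.

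Extend this clique to a maximal clique $K$, and let $R$ be a component of $G-K$. The component has at least three neighbors in $K$, since otherwise two adjacent genes would separate it from the rest of $K$. Attach three such neighbors as leaves to a spanning tree of $R$. Their median $w\in R$ has paths to them that are disjoint apart from $w$. Using edges of $K$, we obtain three internally disjoint paths from $w$ to any gene of $K$. So $w$ is adjacent to all of $K$, contradicting maximality. ∎

*Proof of Theorem 2.* Equation (2) gives $\overline{\mathcal M}(G)\subseteq\mathcal K(G)$. For the converse, Lemmas 1 and 2 reduce the task to showing that every $I\in\mathcal K(G)$ is a nonnegative combination of admissible matrices. We use induction on $N$ and, for fixed $N$, on the number of nonadjacent pairs.

If $G$ is complete, each $J^{\{i,j\}}$ is admissible, with $Q=(x_i-x_j)^2$. If $G$ is a loop with $N\ge4$, Lemma 3 applies. Otherwise Lemma 6 leaves two cases.

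Suppose nonadjacent genes $u,v$ are joined by three internally disjoint paths. Every crossing of $G+uv$ is a crossing of $G$, so $I\in\mathcal K(G+uv)$. Apply the induction hypothesis and Lemma 4.

Suppose instead that adjacent genes $u,v$ disconnect $G$. Let $G_1$ be induced by $u,v$ and one component of $G-\{u,v\}$, and let $G_2$ be induced by $u,v$ and the other components. Any path of $G$ between genes of $G_\nu$ can be shortened to a path in $G_\nu$, by replacing its excursion outside $G_\nu$ with the edge $uv$. Hence $G_\nu$ is 2-connected, and its crossings are crossings of $G$. The restriction of $I$ therefore lies in $\mathcal K(G_\nu)$. Apply the induction hypothesis and Lemma 5.

This proves $\overline{\mathcal M}(G)=\mathcal K(G)$. Strictly feasible matrices are interior points, so Lemma 1 realizes them exactly.

To exhibit one, sum $J^A$ over the vertex sets $A$ of all paths in $G$. Each summand lies in $\mathcal K(G)$ by Lemma 1, and every entry of the sum is positive. Let $\{a,c\}$ cross $\{b,d\}$. Some $a$–$c$ path avoids $d$, and it must pass through $b$. Its segment from $a$ to $b$ contributes one to $I_{ab}+I_{cd}-I_{ac}-I_{bd}$. So every inequality is strict. ∎

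*Proof of the Corollary.* The bound in (i) follows from the DPI or from (3), and it excludes (ii). Suppose there is neither a separating gene nor a crossing pair. If $a,c$ are adjacent, then $J^{\{a,c\}}\in\overline{\mathcal M}(G)$ by Lemma 1.

Otherwise $a,c$ lie in a 2-connected block $G'$. Paths between genes of a block stay in that block, so $\{a,c\}$ crosses no pair in $G'$. Thus $J^{\{a,c\}}\in\mathcal K(G')=\overline{\mathcal M}(G')$. Holding the other genes constant again gives $J^{\{a,c\}}\in\overline{\mathcal M}(G)$.

In both cases, approximate $(L+1)J^{\{a,c\}}$ by a network on $G$. Its product with a weakly coupled binary network on all edges of $G$ satisfies (ii). ∎

*Proof of Theorem 3.* (a) We use the $st$-numbering theorem [10]. It states that the vertices of a 2-connected graph can be numbered $1,\dots,N$ so that $1$ is adjacent to $N$ and every other vertex has both a lower and a higher neighbor. Let $C$ be the loop $1,2,\dots,N,1$.

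Take $p<q<r<w$. In $G$, descending paths from $p$ and $q$ to gene $1$ connect them while avoiding $r,w$. A descending path from $p$ to $1$, the edge $1N$, and an ascending path from $w$ to $N$ connect $p$ and $w$ while avoiding $q,r$. So the only pairs that can cross in $G$ are $\{p,r\}$ and $\{q,w\}$, and these cross in $C$. A matrix strictly feasible for $C$ is therefore strictly feasible for $G$, and Theorem 2 realizes it on both.

(b) A complete graph has only one labeling, and loops with $N\ge4$ are covered by Theorem 1.

Conversely, suppose the MI matrix always determines the interaction graph. Take $C$ from (a), and let $G'$ be the image of $G$ under $t\mapsto t+1\pmod N$. This rotation preserves the crossings of $C$, so every crossing of $G'$ is a crossing of $C$. A matrix strictly feasible for $C$ is then realized on both $G$ and $G'$, which forces $G'=G$. Since $G$ contains the edge $1N$, it contains $C$.

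If $G\ne C$, then $G$ contains all chords $\{t,t+j\}$ for some $2\le j\le N/2$. Deleting two genes leaves at most two arcs of $C$. If there are two, rotate so that a shorter one is $[1,r]$ and the other is $[r+2,N-1]$. Since $r\le(N-2)/2$, the chord $\{r,r+j\}$ joins them. So no two genes disconnect $G$, and $G$ has no crossing.

By Theorem 2, every relabeling of $G$ then realizes every positive matrix. All relabelings must coincide, so $G$ is complete. ∎

## Appendix B – Relations to Information Inequalities and Metric Geometry

Inequality (3) is of Shannon type. For a Markov chain it contains the four-variable inequality of [4], which is the closest earlier work known to us. The main contribution here is the converse. In particular, the non-Shannon inequalities of [7] impose nothing further on the MI matrices of a 2-connected network.

On a single loop, (3) says that $-I$ is a Kalmanson matrix [11]. The quantities $\Delta(A)$ and the telescoping sum (6) are the standard tools for decomposing such matrices into circular splits [12, 13]. Lemma 3 must in addition choose a side of each split so that all entries stay nonnegative. Kalmanson's inequalities also arise for resistance distances in certain networks with loops [14].

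Several other ingredients adapt familiar ideas. Products and dilution are the tools used to prove that the closed entropy region is a convex cone [15], and the analogous statement about its interior is due to Matúš [16]. Kernels of positive semidefinite matrices supported on a graph are linked to connectivity through orthogonal representations [17]. The masking in Lemma 4 resembles secret transmission along disjoint paths [18], with the extra requirement that all potentials be pairwise. Lemma 6 is a form of Tutte's decomposition of 2-connected graphs [19].

# References

1. Margolin AA, Nemenman I, Basso K, Wiggins C, Stolovitzky G, Dalla Favera R, Califano A: ARACNE: an algorithm for the reconstruction of gene regulatory networks in a mammalian cellular context. *BMC Bioinformatics* 2006, 7(Suppl 1):S7. arXiv:q-bio/0410037.
2. Chow CK, Liu CN: Approximating discrete probability distributions with dependence trees. *IEEE Trans Inf Theory* 1968, 14.
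3. Kawabata T, Yeung RW: The structure of the I-measure of a Markov chain. *IEEE Trans Inf Theory* 1992, 38.
4. Capela M, Céleri LC, Modi K, Chaves R: Monogamy of temporal correlations: witnessing non-Markovianity beyond data processing. arXiv:1910.04236.
5. Yeung RW, Lee TT, Ye Z: Information-theoretic characterizations of conditional mutual independence and Markov random fields. *IEEE Trans Inf Theory* 2002, 48.
6. Bento J, Montanari A: Which graphical models are difficult to learn? *NIPS* 2009.
7. Matúš F: Infinitely many information inequalities. *Proc IEEE ISIT* 2007.
8. Yashfe G: On the recognition problem for limits of entropy functions. arXiv:2509.06302.
9. Lauritzen SL: *Graphical Models*. Oxford University Press; 1996.
10. Lempel A, Even S, Cederbaum I: An algorithm for planarity testing of graphs. In *Theory of Graphs*. Gordon and Breach; 1967.
11. Kalmanson K: Edgeconvex circuits and the traveling salesman problem. *Canad J Math* 1975, 27.
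12. Bandelt HJ, Dress AWM: A canonical decomposition theory for metrics on a finite set. *Adv Math* 1992, 92.
13. Chepoi V, Fichet B: A note on circular decomposable metrics. *Geom Dedicata* 1998, 69.
14. Forcey S, Scalzo D: Phylogenetic networks as circuits with resistance distance. *Front Genet* 2020, 11.
15. Zhang Z, Yeung RW: A non-Shannon-type conditional inequality of information quantities. *IEEE Trans Inf Theory* 1997, 43.
16. Matúš F: Two constructions on limits of entropy functions. *IEEE Trans Inf Theory* 2007, 53.
17. Lovász L, Saks M, Schrijver A: Orthogonal representations and connectivity of graphs. *Linear Algebra Appl* 1989, 114/115.
18. Dolev D, Dwork C, Waarts O, Yung M: Perfectly secure message transmission. *J ACM* 1993, 40.
19. Tutte WT: *Connectivity in Graphs*. University of Toronto Press; 1966.
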